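# Which Certainty Measures Survive Propagation?

Claude

*Autonomous unpublished manuscript*

## Impossibility and Characterization Theorems for Evidence-Based Trust

Evidence-based trust models discount a report by scaling its certainty, and they combine reports by adding evidence. Wang and Singh define certainty as the total variation distance between posterior and prior, in order to make it sensitive to conflict. This paper asks which definitions of certainty give a well-defined result when the two operations are applied throughout a network.

We show that (1) for every number of outcomes and every prior with a continuous positive density, Wang and Singh's certainty admits networks with several equilibria. In their original model, one agent can trust almost fully in one equilibrium and distrust almost fully in another, and approximating an equilibrium is PPAD-hard. Allowing arbitrary positive arc weights, we (2) characterize the continuously differentiable certainty functions that give a unique equilibrium on every network, and show that they also give geometric convergence. We then (3) classify the smooth certainty functions under which a source's influence along a chain is at most a constant times its weight. With three or more outcomes treated symmetrically, these depend on conflict only through the Gini–Simpson index. The classification (4) yields a closed-form, conflict-sensitive model that converges on every network.

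Categories and Subject Descriptors: I.2.11 [**Artificial Intelligence**]: Distributed Artificial Intelligence—*Multiagent systems*

General Terms: Theory, Algorithms

Additional Key Words and Phrases: Evidence-based trust, certainty, trust propagation

## 1. INTRODUCTION

An agent seldom has enough experience of a service provider to judge it alone. It consults its acquaintances, who have consulted theirs. A trust model must therefore work when every agent in a network applies it at once.

### 1.1 What Is Trust Propagation?

Suppose Alice asks Bob about a provider, Charlie. Bob reports the proportions of good and bad outcomes, together with his certainty. Alice multiplies that certainty by her trust in Bob, converts the weakened report into evidence, and adds it to her own evidence. She then reports the total to others.

This procedure is due to Jøsang [1998], whose certainty depends only on the amount of evidence. Wang and Singh [2010] argue that conflict should matter too, and they derive certainty from a Bayesian posterior. They offer their measure as a foundation for propagation, and they suggest extending it to other priors and to multivalued outcomes. We show that the choice of certainty decides whether propagation has a definite answer.

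### 1.2 Scope and Organization

We consider reports about one provider, exchanged over arcs with fixed trust values. Section 2 motivates two requirements, and Section 3 formalizes them. Section 4 states the results. Section 5 reviews the literature, and Section 6 discusses what remains open. The appendix contains complete proofs.

## 2. MOTIVATING DETERMINATE PROPAGATION

We study the following requirements.

*Determinacy.* The agents' experiences and their trust in each other should determine what they come to believe. The result should not depend on how the computation was initialized.

*Bounded leverage.* If a chain passes on one hundredth of Bob's evidence, a small change in that evidence should have an effect of at most roughly one hundredth of its size, however long the chain is.

Conflict-sensitive certainty endangers both. The amount of evidence that survives discounting now depends on what the report says. A shift in Bob's opinion thus changes both the content of his report and its weight, and a network can make these effects reinforce each other.

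This paper makes the following contributions.

—An impossibility theorem for posterior-based certainty, and a hardness theorem for Wang and Singh's model.

—An exact criterion for determinacy, which also proves that determinacy implies convergence.

—An explicit classification of the smooth certainty functions with bounded leverage.

## 3. MODELING PROPAGATION

### 3.1 Evidence Space and Certainty

Let there be $k\ge2$ outcomes. Put $E=(0,\infty)^k$ and $\bar E=[0,\infty)^k\setminus\{0\}$. Evidence $e$ has *amount* $t(e)$, the sum of its coordinates, and *mix* $\alpha(e)=e/t(e)$. The mixes of $E$ and $\bar E$ form the open simplex $\Delta$ and the closed simplex $\bar\Delta$. We write $|\cdot|$ for the Euclidean norm and its operator norm.

DEFINITION 1. *A certainty function is a continuous $c:\bar E\to(0,1)$ that increases strictly from 0 to 1 along each ray and is $C^1$ on $E$ with $e\cdot\nabla c(e)>0$. It is smooth if it is $C^\infty$ on $E$.*

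The trust report for $e$ is $c(e)\alpha(e)$. For $k=2$, its coordinates are *belief* and *disbelief*. The ray condition makes the map from evidence to reports invertible.

Jøsang's certainty is $t/(1+t)$. For a prior $\pi$ on $\Delta$, write $x^e=\prod_l x_l^{e_l}$ and define
$$f_e(x)=\frac{x^e}{\int x^e\,d\pi},\qquad c_\pi(e)=\frac12\int|f_e-1|\,d\pi .$$
Wang and Singh's model is $c_\pi$ with $k=2$ and $\pi$ uniform.

### 3.2 Discounting

Let $w_\gamma(\alpha)$ be the amount $t$ for which $c(t\alpha)=\gamma$. It is continuous on $(0,1)\times\bar\Delta$ and $C^1$ in the interior. Discounting by trust $\gamma\in(0,1)$ preserves the mix and multiplies certainty by $\gamma$:
$$D_\gamma(e)=w_{\gamma c(e)}(\alpha(e))\,\alpha(e)=:\lambda_\gamma(e)\,e .$$
The map $D_\gamma$ is bounded. By Dini's theorem, $c(t\alpha)\to1$ uniformly in $\alpha$, so
$$D_\gamma(t\alpha)\to w_\gamma(\alpha)\,\alpha\quad\text{uniformly as }t\to\infty. \tag{1}$$
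We will use the normalized Jacobian
$$J_\gamma(e)=D_\gamma'(e)/\lambda_\gamma(e)=I+e\,\nabla\log\lambda_\gamma(e)^{\mathsf T}.$$

### 3.3 Networks

DEFINITION 2. *A network has finitely many agents $i$, each with direct evidence $d_i\in E$, and arcs $j\to i$, each with trust $\gamma_{ij}\in(0,1)$ and weight $a_{ij}>0$. A state $\mathbf e$ assigns evidence $e_i\in E$ to each agent. One round of propagation is*
$$\Phi_i(\mathbf e)=d_i+\sum_{j\to i}a_{ij}D_{\gamma_{ij}}(e_j).$$
*An equilibrium is a fixed point of $\Phi$. A network is plain if all weights are 1 and it has no self-loops.*

Plain networks use exactly Wang and Singh's two operations. A weight below 1 represents aging of evidence, and an integer weight represents several identical witnesses.

A network with integer weights and no self-loops can be made plain. Replace each agent by sufficiently many copies, and let every copy of $i$ listen to the first $a_{ij}$ copies of $j$. Copies of an agent have the same value of $\Phi$, so the equilibria of the two networks correspond.

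### 3.4 Determinacy and Leverage

DEFINITION 3. *The function $c$ is determinate on $U\subseteq\Delta$ if every network with all $\alpha(d_i)\in U$ has exactly one equilibrium. It is determinate if this holds for $U=\Delta$. It is locally determinate if this holds for some neighborhood of each mix in $\Delta$.*

Local determinacy asks only that agents whose experiences nearly agree reach a definite result.

In a *chain*, $e_0=d_0$ and $e_j=d_j+a_jD_{\gamma_j}(e_{j-1})$ for $1\le j\le n$. The source's evidence $d_0$ occurs in $e_n$ with coefficient $G=\prod_j a_j\lambda_{\gamma_j}(e_{j-1})$.

DEFINITION 4. *The function $c$ has bounded leverage if there is a constant $C$ such that $|\partial e_n/\partial d_0|\le CG$ in every chain.*

### 3.5 Separable Certainty

DEFINITION 5. *The function $c$ is separable if $c=F\circ N$, where $N>0$ on $\bar E$ and $N(se)=sN(e)$ for $s>0$. It has diminishing returns if its elasticity $\eta(e)=e\cdot\nabla c(e)/c(e)$ is nonincreasing along each ray in $E$.*

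Separability means that conflict reduces the effective amount of evidence by a factor that depends only on the mix. Equivalently, each ratio $w_\gamma/w_{\gamma'}$ is constant. Then $N$ is a multiple of $t(e)/w_{1/2}(\alpha(e))$, so it is continuous on $\bar E$ and as smooth as $c$ on $E$.

For separable $c$, put
$$p=\nabla\log N,\qquad Q(e)\delta=\delta-(p(e)\cdot\delta)\,e .$$
Since $p(e)\cdot e=1$, the map $Q(e)$ is a projection with kernel $\mathbb Re$. It depends only on the mix. Differentiating $F(\lambda_\gamma N)=\gamma F(N)$ gives $\nabla\log\lambda_\gamma=(\theta-1)p$, and hence
$$J_\gamma(e)=\theta I+(1-\theta)Q(e),\qquad\text{where }\theta=\eta(e)/\eta(D_\gamma(e))>0. \tag{2}$$
Diminishing returns says precisely that $\theta\le1$ always.

## 4. IMPORTANT PROPERTIES AND COMPUTATION

### 4.1 Determinacy Forces Separability

THEOREM 1. *Let $c$ be a certainty function.*

(a) *If $c$ is not separable, there is a mix $\alpha_0\in\Delta$ such that, for every neighborhood $U$ of $\alpha_0$, some plain network with all $\alpha(d_i)\in U$ has at least two equilibria.*

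(b) *If $c$ is locally determinate, it is separable with diminishing returns. For smooth $c$, the converse holds.*

**Proof sketch:** Arrange agents on a line, each trusting its two neighbors at different levels. When neighboring mixes differ by $h$, nonseparability amplifies perturbations at a rate of order $h$. Averaging damps them only at a rate of order $h^2$. □

### 4.2 Changing the Prior Does Not Help

THEOREM 2. *Let $k\ge2$, and let $\pi$ have a continuous positive density on $\Delta$. Then $c_\pi$ is a certainty function that is not separable. Hence some plain network has at least two equilibria.*

*The same conclusion holds for every certainty function that is a strictly increasing function of a Rényi divergence, of order $\nu\in(0,\infty)$, of the posterior from $\pi$.*

**Proof sketch:** Separability determines the prior from the large-sample behavior of certainty at interior mixes. That prior gives the wrong constant at unanimous evidence. □

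The theorem covers Dirichlet, truncated Gaussian, and logistic-normal priors. The orders $\nu=1$ and $\nu=2$ cover relative entropy and the standard deviation of $f_e$.

The difficulty persists when no evidence is counted twice. Unroll a network with two equilibria into a tree of depth $n$ with distinct agents. Give the agents at depth $n$ their values from either equilibrium as direct evidence. The root then reproduces that equilibrium. Yet the share of its evidence that comes from depth $n$ decays geometrically, because direct evidence supplies at least a fixed fraction at each level.

### 4.3 Opposite Verdicts and Complexity

A *$\zeta$-equilibrium* is a state in which every coordinate of each $e_i$ is within a factor $1+\zeta$ of that of $\Phi_i(\mathbf e)$.

THEOREM 3. *Consider Wang and Singh's model on plain networks whose arcs all have the same trust $\gamma$.*

(a) *For every $\sigma>0$, there are a $\gamma$ and a network in which one agent has belief above $1-\sigma$ in one equilibrium and disbelief above $1-\sigma$ in another.*

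(b) *There are constants $\gamma<1$ and $\zeta>0$ for which finding a $\zeta$-equilibrium is PPAD-hard.*

**Proof sketch:** Highly trusted reports of nearly unanimous evidence can square and invert odds. These operations implement logic gates. □

### 4.4 Determinacy Is Equivalent to Convergence

Let $Z=\bigcap_{e\in E}\nabla c(e)^\perp$ be the space of directions that certainty ignores.

DEFINITION 6. *A certificate over a convex $U\subseteq\Delta$ is a convex set $K\subseteq U\times\mathbb R^k$ whose fibers $K_\alpha$ satisfy the following for some $\varepsilon,R>0$ and all $\alpha\in U$:*

(1) *$K_\alpha$ contains $\{|\delta|\le\varepsilon\}$ and lies within distance $R$ of $Z$;*

(2) *$J_\gamma(t\alpha)K_\alpha\subseteq K_\alpha$ for all $\gamma$ and $t$.*

THEOREM 4. *For every certainty function $c$, the following are equivalent.*

(i) *The function $c$ is determinate.*

(ii) *Every network has an equilibrium to which propagation converges geometrically from every state.*

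(iii) *There is a certificate over every compact convex subset of $\Delta$.*

**Proof sketch:** A certificate measures perturbations in a way that propagation contracts. Conversely, the Jacobians of feedback loops form a convex semigroup. If it is unbounded modulo $Z$, some loop has a fixed point of index $-1$, and therefore another fixed point. □

In particular, a model that oscillates on one network has several equilibria on some network.

### 4.5 Bounded Leverage Determines the Form of Conflict

THEOREM 5. *A smooth certainty function has bounded leverage if and only if it is separable with diminishing returns and*

—*for $k=2$, $N$ is the restriction of a norm on $\mathbb R^2$;*

—*for $k\ge3$, $N$ is linear or is the square root of a positive definite quadratic form.*

*Every such function is determinate.*

**Proof sketch:** Bounded leverage makes all the projections $Q(e)$ contractive in one norm. In the plane, this can be arranged whenever $N$ is a norm. In higher dimensions, it forces $\{N=1\}$ to lie on a hyperplane or an ellipsoid. □

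COROLLARY 6. *Let $k\ge3$, and let $c$ be smooth and invariant under permutations of the outcomes. Then $c$ has bounded leverage if and only if it has diminishing returns and*
$$c(t\alpha)=F\Big(t\sqrt{1-\beta\big(1-\textstyle\sum_l\alpha_l^2\big)}\Big)\quad\text{for some }0\le\beta<\frac{k}{k-1}. \tag{3}$$

The quantity $1-\sum_l\alpha_l^2$ is the Gini–Simpson index, the probability that two independent draws from the evidence disagree.

### 4.6 A Closed-Form Model

For any $k\ge2$, take (3) with $F(x)=x/(1+x)$, and let $N$ be the argument of $F$. Then
$$t=\frac{c}{(1-c)N(\alpha)},\qquad D_\gamma(e)=\frac{\gamma e}{1+(1-\gamma)N(e)}.$$
Converting a report to evidence needs neither integration nor search. By Theorems 4 and 5, propagation converges geometrically on every network.

The value $\beta=0$ gives Jøsang's model. Every admissible $\beta>0$ gives both properties that Wang and Singh ask for: certainty rises with the amount of evidence and falls with conflict. For $\beta>1$, a little contrary evidence also lowers the certainty of a unanimous record. An example is $N(r,s)=\sqrt{r^2-rs+s^2}$.

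## 5. LITERATURE

### 5.1 Literature on Trust and Evidence

Wang and Singh [2006] and Hang et al. [2009] develop propagation operators over the certainty of Wang and Singh [2010].

The closest work on our question is by Škorić et al. [2016]. They observe that scaling opinions and adding evidence fit together poorly, and they replace the discounting rule. They raise convergence and uniqueness for their own recursion, and report convergence in experiments. They mention the link-by-link recursion studied here in a footnote. We keep the original operations and vary the certainty function. We know of no earlier characterization of this kind.

### 5.2 Literature on Distributed Trust

Kamvar et al. [2003] and Walter et al. [2009] obtain unique solutions from linear propagation with damping. Seliuchenko [2026] treats vector reputations with nonexpansive transfers, normalized weights, and damping. Our networks need not have normalized weights, and their contraction properties depend on $c$.

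Gatterbauer and Suciu [2010] prove NP-hardness results for discrete trust networks with priorities and constraints. Our reduction uses the Pure-Circuit problem of Deligkas et al. [2022]. Its basic unit has the form of the toggle switch of Gardner et al. [2000].

### 5.3 Literature on Contraction and Convex Geometry

Proving convergence through infinitesimal perturbations is the method of contraction analysis [Lohmiller and Slotine 1998]. The common norm for a bounded matrix semigroup comes from Rota and Strang [1960].

The geometry behind Theorem 5 is classical. The planar case uses the antinorm [Martini and Swanepoel 2006]. The higher-dimensional case is a smooth local relative of the Blaschke–Kakutani theorem [Kakutani 1939; Ivanov et al. 2023], and we prove it with standard affine differential geometry [Nomizu and Sasaki 1994]. Our contribution there is the reduction of trust propagation to this geometry.

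## 6. DISCUSSION

### 6.1 Conclusions

Conflict sensitivity is compatible with well-defined propagation. For priors with continuous positive densities, certainty based on total variation or Rényi divergence is not. For smooth, symmetric models with at least three outcomes, bounded leverage leaves a single parameter for the effect of conflict.

### 6.2 Directions

First, our counterexamples are constructed networks, and we do not know how often natural networks have several equilibria.

Second, Theorems 1(a), 2, and 3 hold for plain networks, but the necessity of our exact criteria uses real weights. Exact criteria for plain networks remain open.

Third, the certificate in Theorem 4 is a geometric object. A practical test for its existence would be useful.

## A. PROOFS OF THEOREMS AND AUXILIARY LEMMAS

LEMMA 7. *Every network has an equilibrium. All mixes in an equilibrium lie in the convex hull of the $\alpha(d_i)$.*

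**Proof:** The image of $\Phi$ lies in a compact box of positive states, so Brouwer's theorem applies.

Given an equilibrium and a linear functional $\ell$, choose $i$ maximizing $\ell(\alpha(e_i))$. The mix $\alpha(e_i)$ is an average of equilibrium mixes and of $\alpha(d_i)$, with positive weight on the latter. Hence $\ell(\alpha(e_i))\le\ell(\alpha(d_i))$. □

LEMMA 8. *Suppose there is a certificate over $U$. Then every network with all $\alpha(d_i)\in U$ has a unique equilibrium. Propagation converges to it geometrically from every state with mixes in $U$.*

**Proof:** The function $c$ is constant along $Z$, and therefore so is each $\lambda_\gamma$. Thus $J_\gamma$ fixes $Z$ pointwise, and we may replace each fiber $K_\alpha$ by $K_\alpha+Z$.

Put $K_e=t(e)K_{\alpha(e)}$. Convexity and invariance give
$$K_e+K_{e'}\subseteq K_{e+e'},\qquad aD_\gamma'(e)K_e\subseteq K_{aD_\gamma(e)} .$$
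Let $T>0$ bound the amount that any agent can receive, and put $\kappa=\varepsilon\min_i t(d_i)/(RT)$.

Suppose $\delta_j\in K_{e_j}$ for all $j$, and let $\delta'=\Phi'(\mathbf e)\delta$. If $i$ has no incoming arcs, then $\delta_i'=0$. Otherwise $\delta_i'\in K_{\Phi_i(\mathbf e)-d_i}$. So $\delta_i'$ is within $RT$ of $Z$, which gives $\kappa\delta_i'\in K_{d_i}$. In both cases,
$$(1+\kappa)\delta_i'\in K_{\Phi_i(\mathbf e)} .$$
By induction, the derivative of $\Phi^n$, with values taken modulo $Z$, is $O((1+\kappa)^{-n})$ uniformly on any segment of states with mixes in $U$.

Let $\mathbf e^*$ be an equilibrium. Its mixes lie in $U$ by Lemma 7. Integrating along a segment shows that $\Phi^n(\mathbf e)\to\mathbf e^*$ geometrically modulo $Z$. Hence the matrices $\Lambda(\mathbf e)=(a_{ij}\lambda_{\gamma_{ij}}(e_j))$ converge geometrically along the orbit.

The nonnegative matrix $\Lambda(\mathbf e^*)$ strictly decreases the positive vector $(t(e_i^*))_i$, so its spectral radius is below 1. The identity
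$$\Phi(\mathbf e)-\mathbf e^*=\Lambda(\mathbf e^*)(\mathbf e-\mathbf e^*)+\big(\Lambda(\mathbf e)-\Lambda(\mathbf e^*)\big)\mathbf e$$
now gives geometric convergence. Starting from any other equilibrium gives uniqueness. □

### Proof of Theorem 1

*Part (a).* Some ratio $w_{\gamma_1}/w_{\gamma_2}$ is nonconstant on $\Delta$. So there is a line of mixes $\alpha_s=\alpha_0+sv$ on which $w_l(s)=w_{\gamma_l}(\alpha_s)$ and $b_l=(\log w_l)'$ satisfy $b_1(0)>b_2(0)$. Choose $r,\mu,L>0$ with $2rL<1$ such that, for all $s,s'\in[-r,r]$,
$$\alpha_s\in U,\qquad b_1(s)-b_2(s')\ge2\mu,\qquad |b_l(s)|\le L .$$

Let $h=r/n$, and take agents $-n,\dots,n$. Agents $\pm n$ have direct evidence $M\alpha_{\pm r}$ and no incoming arcs. Every other agent $i$ has direct evidence $\alpha_0$ and listens to

—agent $i+1$, with trust $\gamma_1$ and weight $\lceil M/w_1((i+1)h)\rceil$;

—agent $i-1$, with trust $\gamma_2$ and weight $\lceil M/w_2((i-1)h)\rceil$.

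Consider states $e_i=t_i\alpha_{s_i}$ with $|s_i|\le r$ and $M/C\le t_i\le CM$, in which the end agents hold their direct evidence. By (1), uniformly as $M\to\infty$,
$$\frac{\Phi_i(\mathbf e)}M\to\omega_i^+\alpha_{s_{i+1}}+\omega_i^-\alpha_{s_{i-1}},\qquad \omega_i^+=\frac{w_1(s_{i+1})}{w_1((i+1)h)},\quad \omega_i^-=\frac{w_2(s_{i-1})}{w_2((i-1)h)} .$$
Fix $C$ so that $2/C\le\omega_i^++\omega_i^-\le C/2$ always. The limiting update of the inner positions is
$$\Psi_i(s)=\frac{\omega_i^+s_{i+1}+\omega_i^-s_{i-1}}{\omega_i^++\omega_i^-},$$
and it fixes $s_i^*=ih$. It is order preserving, since
$$\frac{\partial\Psi_i}{\partial s_{i+1}}=\frac{\omega_i^+}{\omega_i^++\omega_i^-}\big(1+(s_{i+1}-\Psi_i)\,b_1(s_{i+1})\big)>0,$$
and likewise for $s_{i-1}$.

The matrix $\Psi'(s^*)$ is tridiagonal with zero diagonal. For small $h$, its entries at $(i,i+1)$ and $(i+1,i)$ have product
$$\tfrac14\big(1+hb_1((i+1)h)\big)\big(1-hb_2(ih)\big)\ge\tfrac14(1+\mu h).$$
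A diagonal similarity makes the matrix symmetric. Comparison with the path on $2n-1$ vertices shows that its Perron eigenvalue is at least
$$\sqrt{1+\mu r/n}\,\cos\frac{\pi}{2n}.$$
Fix $n$ large enough that this exceeds 1, and let $\xi$ be a sufficiently small positive Perron vector. Then $\Psi(s^*+\xi)>s^*+\xi$ and $\Psi(s^*-\xi)<s^*-\xi$ in every coordinate.

Let $X_+$ and $X_-$ consist of the states above with $s\ge s^*+\xi$ and $s\le s^*-\xi$, respectively. These sets are disjoint, compact, and convex. Averaging keeps all positions in $[-r,r]$. For large $M$, monotonicity and the strict inequalities therefore give $\Phi(X_\pm)\subseteq X_\pm$. Each set contains an equilibrium by Brouwer's theorem. Finally, make the network plain as in Section 3.3.

*Part (b), necessity.* Separability follows from (a). Fix $\alpha$ and $\gamma$, and let $\varphi(t)$ be the amount of $D_\gamma(t\alpha)$. Suppose $t_1<t_2$ and $\varphi(t_1)/t_1<\varphi(t_2)/t_2$. Then both $t_1$ and $t_2$ solve $t=d+a\varphi(t)$, where
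$$a=\frac{t_2-t_1}{\varphi(t_2)-\varphi(t_1)}>0,\qquad d=\frac{t_1\varphi(t_2)-t_2\varphi(t_1)}{\varphi(t_2)-\varphi(t_1)}>0 .$$
This describes one agent with a self-loop and two equilibria. Hence $\lambda_\gamma$ is nonincreasing along rays, which means $\theta\le1$ in (2).

*Part (b), sufficiency.* Put $\Theta(\alpha,\delta)=|Q(\alpha)\delta|^2+(p(\alpha)\cdot\delta)^2$. This is positive definite in $\delta$. By (2), applying $J_\gamma(t\alpha)$ preserves the first term and multiplies the second by $\theta^2\le1$.

On a closed ball $U_0\subset\Delta$ about a given $\alpha_0$, we have $\Theta\ge|\delta|^2/R^2$ for some $R$. On $U_0\times\{|\delta|\le R\}$, the Hessian of $\Theta$ is bounded and its $\delta\delta$ block is uniformly positive definite. So $\Theta+M|\alpha-\alpha_0|^2$ is convex there for large $M$. Its sublevel set at 1, restricted to $U=\{\alpha\in U_0:M|\alpha-\alpha_0|^2\le1/2\}$, is a certificate over $U$. Apply Lemma 8. □

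For the next lemma, put
$$q=\frac{k-1}2,\qquad V_\alpha(x)=\sum_l\alpha_l\log\frac{\alpha_l}{x_l},\qquad m_\alpha(v)=\pi(V_\alpha\le v),$$
where $0\log0=0$. Write $d\pi=\rho(x)(x_1\cdots x_k)^{-1/2}dx_1\cdots dx_{k-1}$. Let $\Omega$ be the volume of the unit ball in $\mathbb R^{k-1}$, and let $R_\nu(e)$ be the Rényi divergence of $f_e\pi$ from $\pi$.

LEMMA 9. *Let $\pi$ have a continuous positive density on $\Delta$. Then $c_\pi$ is a certainty function. If $\alpha\in\bar\Delta$ and $m_\alpha(v)\sim A(\alpha)v^q$ as $v\to0$, with $A(\alpha)>0$, then as $t\to\infty$,*
$$1-c_\pi(t\alpha)\sim A(\alpha)\Big(\frac{q\log t}{t}\Big)^q,\qquad R_\nu(t\alpha)=q\log t-\log A(\alpha)+C_{\nu,q}+o(1).$$
*For $\alpha\in\Delta$, the hypothesis holds with $A(\alpha)=2^q\Omega\rho(\alpha)$, and the first estimate is uniform on compact subsets of $\Delta$.*

**Proof:** By dominated convergence, $c_\pi=\int(f_e-1)_+\,d\pi$ is continuous on $[0,\infty)^k$ and vanishes at 0. For $e\ne0$, the function $f_e$ is analytic and nonconstant, so its level sets are null. For $e\in E$, the functions $x^e\log x_l$ are bounded, locally uniformly in $e$. Hence $c_\pi$ has the continuous gradient $\int_{f_e>1}\nabla_ef_e\,d\pi$ on $E$.

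Along any ray, including a boundary ray, differentiation gives
$$t\,\partial_tc_\pi(t\alpha)=\operatorname{Cov}\big(\log f_{t\alpha},\mathbf 1\{f_{t\alpha}>1\}\big)>0,$$
with the covariance taken under the posterior. The posterior is proportional to $\exp(-tV_\alpha)\pi$, and $V_\alpha$ has essential infimum 0. So the posterior concentrates on $\{V_\alpha\le v\}$ for each $v>0$. Since $m_\alpha(v)\to0$ as $v\to0$, we get $c_\pi(t\alpha)\to1$.

Now assume $m_\alpha(v)\sim Av^q$. Then $m_\alpha(v)\le Cv^q$ for all $v$, and dominated convergence gives
$$\mathcal L(t):=\int \exp(-tV_\alpha)\,d\pi=\int_0^\infty m_\alpha(y/t)\exp(-y)\,dy\sim A\,\Gamma(q+1)\,t^{-q}.$$
Put $v_t=-t^{-1}\log\mathcal L(t)\sim q\log t/t$. Then
$$1-c_\pi(t\alpha)=\int\min(1,f_{t\alpha})\,d\pi=\int_0^\infty m_\alpha(v_t+y/t)\exp(-y)\,dy\sim Av_t^q .$$

For $\nu\ne1$, use $R_\nu=(\nu-1)^{-1}\log(\mathcal L(\nu t)/\mathcal L(t)^\nu)$. For $\nu=1$, use
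$$R_1=-\log\mathcal L(t)-\mathcal L(t)^{-1}\int_0^\infty m_\alpha(y/t)(y-1)\exp(-y)\,dy=-\log\mathcal L(t)-q+o(1).$$

For $\alpha\in\Delta$, the sets $\{V_\alpha\le v\}$ shrink to $\alpha$, and
$$V_\alpha(x)=\tfrac12\sum_l(x_l-\alpha_l)^2/\alpha_l+O(|x-\alpha|^3).$$
The Hessian in $x_1,\dots,x_{k-1}$ has determinant $1/\prod_l\alpha_l$. Hence $m_\alpha(v)\sim\Omega(2v)^q\rho(\alpha)$. This holds uniformly on compact sets of $\alpha$, and so do the estimates derived from it. □

### Proof of Theorem 2

Suppose the certainty function equals $F\circ N$. Then its value at $t\alpha/N(\alpha)$ does not depend on $\alpha$. By the appropriate estimate in Lemma 9, $A(\alpha)N(\alpha)^q$ has the same value $A_0>0$ at every $\alpha\in\bar\Delta$ that satisfies the lemma's hypothesis.

In the interior, this gives $\rho=A_0/(2^q\Omega N^q)$. So $\rho$ extends continuously and positively to $\bar\Delta$.

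At the vertex $\alpha=(0,\dots,0,1)$, we have $V_\alpha=-\log x_k$. Substituting $x_l=y_l^2$ for $l<k$ gives
$$m_\alpha(v)=2^{k-1}\int_{y>0,\ |y|^2\le1-\exp(-v)}\frac{\rho}{\sqrt{1-|y|^2}}\,dy\sim\Omega\rho(\alpha)v^q .$$
Thus the hypothesis holds at the vertex, but there $AN^q=2^{-q}A_0\ne A_0$. This contradiction proves nonseparability, and Theorem 1(a) supplies the network. □

### Proof of Theorem 3

*Step 1: Discounted reports.* Lemma 9 gives $1-c(t\alpha)\sim2\sqrt{\alpha_1\alpha_2\log t/t}$. As $\gamma\to1$, we have $w_\gamma\to\infty$ uniformly, and so $w_\gamma/\log w_\gamma\sim4\alpha_1\alpha_2/(1-\gamma)^2$. Taking logarithms gives $\log w_\gamma\sim2\log\frac1{1-\gamma}$.

Choose rational numbers $W_\gamma\sim8(1-\gamma)^{-2}\log\frac1{1-\gamma}$. In terms of the odds $z=\alpha_1/\alpha_2$,
$$w_\gamma(\alpha)\,\alpha\sim W_\gamma\frac{(z^2,z)}{(1+z)^3}, \tag{4}$$
uniformly for $z$ in compact subsets of $(0,\infty)$.

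*Step 2: Simulating equations.* Take agents of types A and B, each listening to at most two agents of the other type. Given constants $b_i,a_{ij}\in[1/P,P]$, we simulate
$$y_i=\frac1{b_i+\sum_j a_{ij}y_j}\quad(\text{type A}),\qquad y_i=b_i+\sum_ja_{ij}y_j^2\quad(\text{type B}) \tag{5}$$
by the following network.

| Type | Direct evidence | Incoming weights | Signal $y_i$ |
|---|---|---|---|
| A | $MW_\gamma(\varepsilon,b_i)$ | $\lceil Ma_{ij}/\varepsilon^2\rceil$ | $z_i/\varepsilon$ |
| B | $MW_\gamma(\varepsilon^2b_i,1)$ | $\lceil Ma_{ij}\rceil$ | $z_i/\varepsilon^2$ |

All direct odds lie in $[\varepsilon^2/P,P\varepsilon]$. Call $e_j$ *admissible* if its odds lie in $[\varepsilon^2/(2P),2P\varepsilon]$ and $t(e_j)\ge t(d_j)/2$.

Given $\varepsilon$, choose $\gamma$ near 1 and then $M$ large. By (1) and (4), admissible evidence then satisfies $D_\gamma(e_j)=(1+O(\varepsilon))W_\gamma(z_j^2,z_j)$, and rounding the weights costs a factor $1+O(\varepsilon)$. Implied constants depend only on $P$.

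Up to such factors, for admissible inputs, $\Phi_i/(MW_\gamma)$ equals
$$\Big(\varepsilon+\varepsilon^2\sum a_{ij}y_j^2,\ b_i+\sum a_{ij}y_j\Big)\quad\text{for type A},$$
$$\Big(\varepsilon^2\big(b_i+\sum a_{ij}y_j^2\big),\ 1+\varepsilon\sum a_{ij}y_j\Big)\quad\text{for type B}.$$

Admissible A signals are at most $2P$. So for small $\varepsilon$, a B update obeys (5) within a factor 1.1, and its signal is at most $10P^3$. An A update also obeys (5) within a factor 1.1, provided its inputs are admissible with signals at most $20P^3$. All parameters can be taken rational, and they depend only on $P$.

Join a B agent to an A agent by an arc with coefficient 1, and give both the constant $b/2$. If both equations hold within a factor 1.2, the output is
$$y'=\frac{\xi}{b+a\sum_jy_j^2}\quad\text{for some }\xi\in[\tfrac23,\tfrac32], \tag{6}$$
where $a$ is the coefficient on each of the one or two inputs. Call this pair a $(b,a)$-unit.

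*Step 3: Part (a).* Let two $(1,a)$-units feed each other, with $a\ge108$. If the first output is $y_1\ge1/2$, then (6) makes the second at most $6/a$. The new first output is then at least $(2/3)/(1+36/a)\ge1/2$. Updates preserve admissibility, because the odds of a sum lie between the odds of its terms.

Let $T$ bound the amount of any update. One trip around the cycle maps the compact convex set
$$\{e_1:\ \tfrac12\le y_1\le2P,\ \ t(d_1)\le t(e_1)\le T\}$$
continuously into itself. A fixed point gives an equilibrium with $y_1\ge1/2$ and $y_2\le6/a$. By symmetry, another equilibrium has $y_1\le6/a$.

Add an observer with direct evidence $MW_\gamma(1,a^{-1/2})$ who listens to the first output with weight $\lceil M\sqrt a/\varepsilon\rceil$. The observer's odds are
$$\frac{1+O(\varepsilon)}{a^{-1/2}+\sqrt a\,y_1}.$$
For small $\varepsilon$, they are at most $3/\sqrt a$ in one equilibrium and at least $\sqrt a/8$ in the other. The observer's certainty tends to 1 as $M\to\infty$. Choose $a$ large, then $\varepsilon$, $\gamma$, and $M$, and make the network plain.

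*Step 4: Part (b).* Make a network from Step 2 plain, and consider a $\zeta$-equilibrium. Received evidence is bounded by a constant. So direct evidence supplies at least a constant fraction $\kappa$ of each coordinate of $\Phi_i$.

The odds of a sum are the average of the odds of its terms, weighted by their second coordinates. Thus, if the largest odds $z$ in the state exceed $P\varepsilon$, then
$$z\le(1+\zeta)^2\big(\kappa P\varepsilon+(1-\kappa)z\big).$$
For small $\zeta$, this forces $z\le2P\varepsilon$. The same argument applies to inverse odds, and $t(e_i)\ge t(d_i)/(1+\zeta)$. So every agent is admissible, and B signals are at most $20P^3$.

Copies of one agent have signals within a factor $(1+\zeta)^4$. Hence, for a small $\zeta$ independent of the network's size, the first copies satisfy (5) within a factor 1.2, and (6) holds.

Deligkas et al. [2022] prove that the following problem is PPAD-complete. Each variable is the output of exactly one gate, and cycles are allowed. One must assign values in $\{0,1,\bot\}$ so that all gates are satisfied.

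—A NOR gate outputs 1 if both inputs are 0, and outputs 0 if either input is 1.

—A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

Read a signal as 0 if it is at most $10^{-4}$, as 1 if it is at least $1/2$, and as $\bot$ otherwise.

A two-input $(1,10^6)$-unit implements NOR. Its output exceeds $0.65$ in the first case and is at most $6\cdot10^{-6}$ in the second.

For PURIFY, feed the input $u$ to a $(10^{-8},1)$-unit with output $x$. Feed $x$ to a $(1,10^{-10})$-unit with output $v$ and to a $(1,10^{-3})$-unit with output $v'$. Equation (6) gives the following.

| Input | Intermediate signal | Consequence |
|---|---|---|
| $u\le10^{-4}$ | $x\ge3\cdot10^7$ | $v$ reads 0 |
| $u\ge10^{-2}$ | $x\le1.5\cdot10^4$ | $v$ reads 1 |
| $u\le10^{-2}$ | $x\ge6000$ | $v'$ reads 0 |
| $u\ge1/2$ | $x\le6$ | $v'$ reads 1 |

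These implications give both PURIFY conditions. The network has size linear in the circuit, and every $\zeta$-equilibrium decodes to a solution. □

### Proof of Theorem 4

For (iii)⇒(ii), apply Lemma 8 to the convex hull of the direct and initial mixes. The implication (ii)⇒(i) is immediate. Assume (i). By Theorem 1(b), $c=F\circ N$ with diminishing returns.

*Step 1: Feedback loops.* Call a map $E\to E$ a *circuit* if it is built from the identity and constants by sums, positive multiples, and applications of $S(e)=e/N(e)$. Circuits are closed under composition.

Every circuit can be approximated, uniformly on compact sets, by the map from an input agent to an output agent in an acyclic network. Constants are direct evidence, and all other direct evidence is taken small. Arcs with trust near 1 approximate the identity, sums, and multiples. By (1), $D_{1/2}(Me)$ tends to a multiple of $S(e)$ as $M\to\infty$.

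Identifying the output agent with the input agent gives a network whose equilibria correspond to the fixed points of the approximating map.

Fix $x\in E$, and suppose that a circuit $\Psi$ has $\Psi(x)=x$ and $\det(I-\Psi'(x))<0$. A close approximation has fixed point index $-1$ on a small ball about $x$. Its image lies in a compact subset of $E$, so it has index 1 on a large box in $E$. It therefore has two fixed points, contrary to (i). Thus
$$\det(I-B)\ge0\quad\text{for all }B\in\mathcal M_x, \tag{7}$$
where $\mathcal M_y=\{\Psi'(x):\Psi\text{ is a circuit with }\Psi(x)=y\}$.

*Step 2: The semigroup.* The pairs $(y,B)$ with $B\in\mathcal M_y$ form a convex cone that contains $(x,I)$ and every $(y,0)$. Since $S'(y)=Q(y)/N(y)$, we have $Q(y)\mathcal M_y\subseteq\mathcal M_y$. Adding a constant shows that $s\mathcal M_y\subseteq\mathcal M_{y'}$ whenever $s\ge0$ and $y'-sy\in E$. Hence $\mathcal M_x$ is a convex semigroup containing $0$, $I$, and a positive multiple of every $Q(y)$.

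By induction on circuits, each $B\in\mathcal M_y$ acts on $Z$ as a scalar $g\ge0$ with $gx\le y$ coordinatewise. Let $\mathcal S$ be the set of maps that $\mathcal M_x$ induces on $\mathbb R^k/Z$. Applying (7) to $sB$ and letting $s\uparrow1$ shows that $\det(I-B)\ge0$ on $\mathcal S$ too.

The span of $\mathcal S$ contains the maps induced by
$$(I-Q(y))(I-Q(y'))=(p(y)\cdot y')\,y\,p(y')^{\mathsf T}.$$
The scalar factor is nonzero for $y$ near $y'$. Such $y$ span $\mathbb R^k$, and the vectors $p(y')$ span $Z^\perp$. So $\mathcal S$ spans all linear maps of $\mathbb R^k/Z$. Being convex and containing 0, it has a nonempty interior $O$ that is dense in it.

*Step 3: Boundedness.* The determinant takes both signs near every singular matrix. So no element of $O$ has eigenvalue 1. Since $sO\subseteq O$ for $0<s\le1$, none has a real eigenvalue above 1.

Suppose some $B\in O$ has an eigenvalue of modulus above 1. Perturb $B$ within $O$ so that it is invertible and has such an eigenvalue whose argument is a rational multiple of $\pi$. Then some power $B^n$ has a real eigenvalue above 1. But $B^n$ lies in the open set $B^{n-1}O\subseteq\mathcal S$, and hence in $O$. This is a contradiction.

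By continuity, every element of $\mathcal S$ has spectral radius at most 1. Thus $|\operatorname{tr}(BB')|\le k$ for all $B,B'\in\mathcal S$. Letting $B'$ run through a basis shows that $\mathcal S$ is bounded.

*Step 4: The certificate.* Given a compact convex $U\subset\Delta$, choose $\varepsilon>0$ so that $\alpha-\varepsilon x$ and $x-\varepsilon\alpha$ lie in $E$ for all $\alpha\in U$. With $u_1,\dots,u_k$ the standard basis, put
$$K_\alpha=\Big\{\sum_l(B_l-B_l')u_l:\ B_l,B_l'\in\mathcal M_\alpha\Big\}.$$
The resulting set $K$ is convex. Each fiber contains $[-\varepsilon,\varepsilon]^k$, because $sI\in\mathcal M_\alpha$ for $0\le s\le\varepsilon$. The fibers are uniformly bounded modulo $Z$, because $\varepsilon\mathcal M_\alpha\subseteq\mathcal M_x$. Each fiber is invariant under $Q(\alpha)$, and hence under $J_\gamma(t\alpha)$ by (2) and convexity. □

### Proof of Theorem 5

*Step 1: A common norm.* In a chain,
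$$\partial e_n/\partial d_0=G\,J_{\gamma_n}(e_{n-1})\cdots J_{\gamma_1}(e_0).$$
Any sequence of states in $E$ occurs in some chain: take the weights small and solve for the $d_j$. So bounded leverage means that all products of normalized Jacobians are uniformly bounded.

Equivalently, every $J_\gamma(e)$ is nonexpansive in one norm. Indeed, take $\|\delta\|=\sup|B\delta|$ over all such products $B$, including the empty one.

Given this norm, $\Delta\times\{\|\delta\|\le1\}$ is a certificate, so $c$ is determinate. By Theorem 1, it is separable with diminishing returns. Its elasticity cannot be constant on a ray, since $c$ is bounded. Hence each ray has an instance of (2) with $\theta<1$, and the powers of that matrix converge to $Q$. Therefore
$$\|Q(x)\|\le1\quad\text{for all }x\in E. \tag{8}$$
Conversely, separability, diminishing returns, and (8) give bounded leverage by (2). It remains to find the $N$ for which some norm satisfies (8).

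*Step 2: Two outcomes.* Define $\tau(x)$ by $\det(y,\tau(x))=p(x)\cdot y$ for all $y$. Then $Q(x)\delta=\det(x,\delta)\,\tau(x)$.

Assume (8), and define the norm $H(y)=\max_{\|\delta\|\le1}|\det(y,\delta)|$. Then $H(x)\|\tau(x)\|\le1$, so
$$|p(x)\cdot y|\le H(y)/H(x), \tag{9}$$
with equality at $y=x$. Thus $H(x)p(x)$ is a continuous selection of subgradients of $H$ on $E$. It follows that $H$ is differentiable there and $\nabla\log H=\nabla\log N$. Hence $N$ is a multiple of $H$.

Conversely, if $N$ is the restriction of a norm $H$, then (9) holds. Put $\|\delta\|=\max_{H(y)\le1}|\det(y,\delta)|$. Then $\|\tau(x)\|\le1/H(x)$ and $|\det(x,\delta)|\le H(x)\|\delta\|$, which give (8).

*Step 3: Sufficiency for $k\ge3$.* If $N^2$ is a positive definite quadratic form, each $Q(x)$ is an orthogonal projection for that form. If $N$ is linear, the $Q(x)$ are uniformly bounded and $Q(y)Q(x)=Q(x)$. Their products are then bounded, and the construction in Step 1 supplies a norm.

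*Step 4: Necessity for $k\ge3$.* Assume (8). The hypersurface $\Sigma=\{x\in E:N(x)=1\}$ is connected and has dimension at least 2. Let $h$ be the Hessian of $N$.

For tangent vector fields $X$ and $Y$, differentiating $\nabla N\cdot Y=0$ gives
$$\partial_XY=\widetilde\nabla_XY-h(X,Y)\,x,\qquad\text{where }\widetilde\nabla_XY=Q(x)\,\partial_XY .$$
Here $\widetilde\nabla$ is a torsion-free connection on $\Sigma$.

Let $Y$ be parallel along a curve $x(s)$. Then $Y'$ is a multiple of $x$, and (8) gives $\|Y+rx\|\ge\|Y\|$ for all real $r$. So the locally Lipschitz function $\|Y(s)\|$ has derivative zero wherever it is differentiable. Thus parallel transport preserves $\|\cdot\|$.

The linear isometry group of one normed tangent space is compact, so it preserves an inner product. Transporting that inner product gives a parallel Riemannian metric $g$ on $\Sigma$.

The flatness of $\partial$, split into tangential and radial parts, gives the Gauss and Codazzi equations
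$$\widetilde R(X,Y)W=h(Y,W)X-h(X,W)Y,\qquad(\widetilde\nabla_Xh)(Y,W)=(\widetilde\nabla_Yh)(X,W).$$
Since $g$ is parallel, $g(\widetilde R(X,Y)X,X)=0$. So $h(X,Y)=0$ whenever $g(X,Y)=0$, which means that $h=\kappa g$ on tangent spaces for some function $\kappa$. Taking $W=Y\ne0$ orthogonal to $X$ in the Codazzi equation gives $X\kappa=0$. Thus $\kappa$ is constant.

The plane spanned by $x$ and a nonzero tangent vector $X$ is invariant under $Q(y)$ for every $y\in E$ in that plane. The argument of Step 2 shows that $N$ is convex there. Hence $\kappa\ge0$.

If $\kappa=0$, then $h=0$, because $h(x,\cdot)=0$ by homogeneity. So $N$ is linear.

If $\kappa>0$, define for each $x\in\Sigma$ a positive definite form on $\mathbb R^k$ by
$$\mathcal G_x(Y+ax,\,W+bx)=\kappa g(Y,W)+ab\qquad(Y,W\text{ tangent}).$$
Its derivative in a tangent direction $X$ vanishes on two tangent vectors, because $g$ is parallel. Also,
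$$(\partial_X\mathcal G)(Y,x)=h(X,Y)-\kappa g(X,Y)=0,\qquad(\partial_X\mathcal G)(x,x)=-2\mathcal G(X,x)=0 .$$
So $\mathcal G$ is constant. Since $\mathcal G(x,x)=1$ on $\Sigma$, homogeneity gives $N(e)^2=\mathcal G(e,e)$. □

### Proof of Corollary 6

If $c$ is symmetric and separable, then $N$ is symmetric. Normalize $N$ to equal 1 at the vertices of $\bar\Delta$. In both cases of Theorem 5, $N^2$ is then a permutation-invariant quadratic form with unit diagonal:
$$N(e)^2=(1-\beta)\,t(e)^2+\beta|e|^2 .$$
The linear case is $\beta=0$. The eigenvalues of the form are $\beta$ and $k-(k-1)\beta$, so it is positive definite exactly when $0<\beta<k/(k-1)$. Substituting $e=t\alpha$ gives (3). The converse follows from Theorem 5. □
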